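\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{trace}

\title{Exploration with the Hessian Exponential\\ Attains the Algorithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Gaussian policy gradients} (GPG) move the policy mean along the gradient of the critic and explore with covariance proportional to $e^{cH}$, where $H$ is the Hessian of the critic. We prove that this rule is optimal on random non-concave critics in high dimension, when the mean and the noise share an energy budget. For every isotropic Gaussian polynomial critic of spin glass form, GPG comes arbitrarily close to the \emph{algorithmic threshold}, the largest value that any Lipschitz algorithm can reach. It needs a time independent of the dimension, no annealing schedule and no knowledge of the critic's distribution. We also prove that two standard alternatives fail. Inverse-Hessian exploration can settle only at a value that is in general strictly lower. Learning the covariance at the same rate as the mean drives the return on homogeneous critics to zero, whereas learning it slowly recovers the threshold. The collapse rests on a result of independent interest: gradient ascent on these critics becomes unboundedly sensitive to its initial point.
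\end{abstract}

\section{Introduction}
Policy gradient methods for continuous control usually explore with Gaussian noise, and so must choose a covariance. It can be held constant \citep{silver,lillicrap}, set to an inverse Hessian of the critic \citep{gu}, or learned together with the mean.

\citet{epg} proposed a fourth choice. They derived a gradient update for the covariance, froze the Hessian $H$, and integrated the update for a finite time. The result, a covariance proportional to $e^{cH}$, defines their \emph{Gaussian policy gradients} (GPG), which performed well in experiments. However, the derivation says nothing about the return that GPG obtains. It also leaves open whether the exponential is a convenient approximation to the learned covariance or something better. Both questions matter most when the critic is far from concave, since the rules differ mainly in how they treat positive curvature.

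In this paper, we answer both questions for the standard model of a generic non-concave function of many variables, the mixed spherical spin glass. For this model, the best value that stable algorithms can reach is known exactly. It is denoted $\ALG$ and is conjectured to be the limit of all polynomial-time algorithms. We keep actions bounded by a budget on their expected energy, enforced by a Lagrange multiplier.

We make two contributions. First, we prove that GPG attains $\ALG$ (Theorem \ref{th-exp}). The exponential holds the multiplier just below the top of the Hessian's spectrum. The mean is therefore always slightly unstable, and it takes over the budget from the noise at the best available rate of return.

Second, we prove that the exponential behaves quite differently from the update that motivated it. That update computes the Jacobian of the learned mean with respect to its initial value. For critics without a linear term, we show that the mean cannot grow unless this Jacobian grows, and cannot settle away from zero unless the Jacobian diverges. Hence a covariance learned at the same rate as the mean either explodes or blocks learning (Theorem \ref{th-learned}). Inverse-Hessian exploration fails for a related reason (Theorem \ref{th-inv}), while a slowly learned covariance succeeds (Theorem \ref{th-slow}).

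As in the original derivation of $e^{cH}$, we fix a state and a critic. Our results concern the policy that GPG finds, not the estimation of the critic from samples.

\section{Background}
Actions are vectors $a\in\mathbb R^d$. Fix a polynomial $\xi(x)=\sum_{p=1}^P\gamma_p^2x^p$ of degree $P\ge3$. The \emph{random critic} with mixture $\xi$ is
\[
Q(a)=d^{-1/2}\sum_{p=1}^P\gamma_p\langle G_p,a^{\otimes p}\rangle,\qquad \E\,Q(a)Q(b)=\xi(a\cdot b)/d,
\]
where $G=(G_p)_p$ has independent standard normal entries. It is \emph{homogeneous} if only $\gamma_P$ is nonzero. We write $H(a)=\nabla^2Q(a)$, $\tau=\trace/d$, and
\[
h(q)=\sqrt{\xi''(q)},\qquad U(q)=\int_0^qh,\qquad S(q)=q\xi''(q)-\xi'(q).
\]
The function $S$ is strictly increasing on $[0,\infty)$, with $S(0)=-\gamma_1^2$. Let $q_*$ be its zero or $1$, whichever is smaller. The \emph{algorithmic threshold} is
\begin{equation}\label{eq-alg}
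\ALG=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1h(q)\,dq .
\end{equation}
\citet{hs21} proved the following for even mixtures with a linear term, and \citet{hs23} for all mixtures. If a map from $G$ to the unit ball has Lipschitz constant $O(d^{-1/2})$, then for every $\eps>0$ its output $a$ satisfies $Q(a)\le\ALG+\eps$ with probability $1-e^{-\Omega(d)}$. This covers gradient and higher-order methods, message passing and Langevin dynamics, run for any time independent of $d$. We use this theorem only to interpret ours.

Given a critic $\hat Q$ with Hessian $\hat H$ at the policy mean $\mu$, the updates of \citet{epg} for the mean and a covariance factor $L$ are, in continuous time,
\begin{equation}\label{eq-gpg}
\dot\mu=\nabla\hat Q(\mu),\qquad \dot L=\hat HL .
\end{equation}
GPG keeps the first update and replaces the second by the covariance $\sigma_0^2e^{c\hat H}$.

\section{Gaussian Policy Gradients on a Budget}
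In this section, we specify the algorithms that we compare.

\subsection{Main Algorithm}
The policy is $\mathcal N(\mu,\Sigma/d)$ and its budget is
\begin{equation}\label{eq-budget}
\E|a|^2=|\mu|^2+\tau(\Sigma)=1 .
\end{equation}
We apply GPG to the Lagrangian $\hat Q(a)=Q(a)-\frac\lambda2|a|^2$, where the \emph{price} $\lambda$ is chosen at each instant so that \eqref{eq-budget} holds. The mean thus follows
\begin{equation}\label{eq-mean}
\dot\mu_t=\nabla Q(\mu_t)-\lambda_t\mu_t ,
\end{equation}
starting from any fixed $\mu_0$ with $q_0=|\mu_0|^2\in(0,1)$. The \emph{exponential rule} is
\begin{equation}\label{eq-exp}
\Sigma=\sigma_0^2e^{c(H(\mu)-\lambda I)},\qquad
\lambda=\frac1c\log\frac{\sigma_0^2\,\tau(e^{cH(\mu)})}{1-|\mu|^2},
\end{equation}
with $\sigma_0^2\in(0,1)$. Algorithm \ref{alg-gpg} shows the discrete version. We analyse the flow, which the discrete version tracks to any accuracy with a step size independent of $d$, by Gr\"onwall's inequality.

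\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $\mu\gets\mu_0$
\While{not converged}
\State $H\gets\nabla^2Q(\mu)$
\State $\lambda\gets c^{-1}\log\big(\sigma_0^2\,\tau(e^{cH})/(1-|\mu|^2)\big)$ \Comment{meet the budget}
\State act with $a\sim\mathcal N(\mu,\sigma_0^2e^{c(H-\lambda I)}/d)$
\State $\mu\gets\mu+\text{step}\cdot(\nabla Q(\mu)-\lambda\mu)$
\EndWhile
\end{algorithmic}
\caption{Gaussian Policy Gradients on a Budget}\label{alg-gpg}
\end{algorithm}

\subsection{Other Covariance Rules}
We compare \eqref{eq-exp} with three other rules, each combined with \eqref{eq-budget} and \eqref{eq-mean}.

The \emph{constant rule} is $\Sigma=(1-q_0)I$. Here $\lambda=\mu\cdot\nabla Q(\mu)/|\mu|^2$, and the mean performs gradient ascent on a sphere.

The \emph{inverse-Hessian rule} is $\Sigma=\alpha(\lambda I-H(\mu))^{-1}$ for a fixed $\alpha>0$, where $\lambda$ is the solution of \eqref{eq-budget} above the largest eigenvalue of $H(\mu)$. It is used by \citet{gu}, and it is the optimal covariance for a quadric critic with an entropy bonus.

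The \emph{learned rule} with rate $\kappa>0$ is $\Sigma=LL^\top$, where
\[
\dot L=\kappa(H(\mu)-\lambda I)L,\qquad L_0=\sqrt{1-q_0}\,I,\qquad
\lambda=\frac{\mu\cdot\nabla Q(\mu)+\kappa\,\tau(L^\top H(\mu)L)}{|\mu|^2+\kappa\,\tau(L^\top L)} .
\]
The update \eqref{eq-gpg} is the case $\kappa=1$.

\subsection{Relationship to Other Methods}
The closest work is that of \citet{subag}, who reached $\int_0^1h$ by taking small orthogonal steps along top eigenvectors of the Hessian. We use two of his ideas: the spectrum can be controlled at all points at once, and its edge can be integrated along the radius. Message passing algorithms reach $\ALG$ as well \citep{ams,sellke-field}, and \citet{jss} use Gaussian steps shaped by a Hessian on the hypercube. These algorithms were designed for the problem and follow a prescribed radius. GPG is an autonomous flow whose mean moves only along the gradient of $\hat Q$.

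For local dynamics, \citet{sellke-langevin} proved that low-temperature Langevin dynamics reach $\ALG$ on homogeneous critics. For general mixtures, numerical work suggests that gradient ascent on the sphere falls short \citep{fz}. Slowly deforming the landscape is a known heuristic remedy \citep{ymg}. \citet{bd} show that gradient methods have deterministic limiting learning curves on such critics.

Our limit equations for the mean are a noiseless form of those of \citet{chs} and \citet{ck}, proved for Langevin dynamics by \citet{bdg}. Their expansion in non-crossing pairings and their positivity appear in \citet{gm} and \citet{dgm}. We derive them afresh because our price depends on the Hessian. The separation of nearby gradient trajectories was argued on physical grounds by \citet{kl}.

\section{Analysis}
We say that a property holds \emph{outside time $T_0$} if, for every fixed $T$, with probability tending to one as $d\to\infty$, the set of $t\in[0,T]$ at which it fails has measure at most $T_0$. Here $T_0$ depends on neither $T$ nor $d$. The letter $A$ denotes constants that depend only on $\xi$ and $\sigma_0$.

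\begin{theorem}[Optimality of Exponential Exploration]\label{th-exp}
Let $\eps\in(0,1)$, $q_0\in(0,1)$ and $c\ge(A/\eps)^A$. Under the exponential rule,
\[
Q(\mu_t)\ge\ALG-\eps\qquad\text{and}\qquad\tau(\Sigma_t)\le\eps
\]
hold outside time $Ac^6\log^2(c/q_0)$.
\end{theorem}

Before proving this, we describe the high-dimensional limit common to all four rules.

\subsection{The High-Dimensional Limit}
For $u\le t$, let $\Phi(t,u)$ solve $\partial_t\Phi=(H(\mu_t)-\lambda_tI)\Phi$ with $\Phi(u,u)=I$. Then $J_t=\Phi(t,0)$ is the Jacobian of $\mu_t$ with respect to $\mu_0$, with the prices held fixed. Besides $\lambda_t$, we track
\begin{gather*}
V_t=Q(\mu_t),\qquad \rho_t=\mu_t\cdot\nabla Q(\mu_t),\qquad v_t=|\dot\mu_t|,\\
C(t,u)=\mu_t\cdot\mu_u,\qquad R(t,u)=\tau(\Phi(t,u)),\qquad K(t,u)=\tau(J_u^\top J_t).
\end{gather*}
We write $q_t=C(t,t)$, $h_t=h(q_t)$ and $K_t=K(t,t)$.

With high probability, these functions are bounded and Lipschitz on $[0,T]$, uniformly in $d$ (Lemma \ref{lem-reg} in the supplement). By the theorems of Prokhorov and Skorokhod, every sequence of dimensions has a subsequence along which they can be taken to converge uniformly, almost surely. We call the limit a \emph{limit path}. It suffices to prove each theorem for limit paths, with some slack in the inequalities.

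Limit paths inherit the identities
\begin{equation}\label{eq-energy}
\dot q=2\rho-2\lambda q,\qquad \dot V=v^2+\tfrac12\lambda\dot q
\end{equation}
and the bounds $|V|,|\rho|\le A$, which improve to $Aq$ if $\gamma_1=0$. If $\int_Iv\le\delta$ on an interval $I$, then
\begin{equation}\label{eq-quiet}
|C(w,w')-q_t|\le2\delta,\qquad|\rho_w-\rho_t|\le A\delta\qquad\text{for all }t,w,w'\in I .
\end{equation}
Define the operator $\cR[f](t,u)=\int_0^t\!\int_0^uR(t,w)R(u,w')f(w,w')\,dw'dw$.

\begin{lemma}[Limit Equations]\label{lem-limit}
On a limit path, $C$, $R$ and $K$ are nonnegative, and
\begin{align}
V_t&=\textstyle\int_0^tR(t,w)\,\xi'(C(t,w))\,dw,\label{eq-V}\\
C(t,u)&=q_0R(t,0)R(u,0)+\cR[\xi'(C)](t,u),\label{eq-C}\\
K(t,u)&=R(t,0)R(u,0)+\cR[\xi''(C)K](t,u).\label{eq-K}
\end{align}
\end{lemma}

Let $Y$ have the semicircle law on $[-2,2]$, and put $\psi(x)=\E e^{x(Y-2)}$. This function decreases from $\psi(0)=1$, is within constant factors of $(1+x)^{-3/2}$, and has $\int_0^\infty\psi=\E(2-Y)^{-1}=1$. The spectrum of $H(\mu_t)$ is asymptotically that of $h_tY$. Hence $2h_t-\lambda_t$ measures how unstable the mean is. We write
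\[
g(t,u)=\int_u^t(2h_w-\lambda_w)\,dw,\qquad\theta(t,u)=\int_u^th_w\,dw .
\]

\begin{lemma}[Response Bounds]\label{lem-resp}
On a limit path, the following hold for $u\le t$.
\begin{enumerate}
\item[(a)] $R(t,u)\le e^{g(t,u)}\psi(\theta(t,u))$ and $K_t\le e^{2g(t,0)}\psi(2\theta(t,0))$.
\item[(b)] If $h(C)\ge\underline h\ge0$ on $[u,t]^2$, then $R(t,u)\ge\exp\big(\int_u^t(2\underline h-\lambda)\big)\,\psi(\underline h(t-u))$.
\item[(c)] $q_t\ge q_uR(t,u)^2$.
\item[(d)] $K_t\le e^{2g(t,u)}K_u$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the supplement. Parts (b) and (c) together show that an unstable mean must move, even though \eqref{eq-mean} contains no noise. The next two lemmas limit what a stable mean can do.

\begin{lemma}[Growth Requires Sensitivity]\label{lem-growth}
If $\gamma_1=0$, then $q_t\le q_0K_t$ on a limit path.
\end{lemma}
\begin{proof}
By \eqref{eq-C} and \eqref{eq-K}, the difference $D=q_0K-C$ solves $D=\cR[S(C)]+\cR[\xi''(C)D]$. Iterating this Volterra equation gives
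\begin{equation}\label{eq-D}
D=\sum_{k\ge1}D_k,\qquad D_1=\cR[S(C)],\qquad D_{k+1}=\cR[\xi''(C)D_k].
\end{equation}
Since $\gamma_1=0$, we have $S\ge0$ on $[0,1]$, and every term is nonnegative.
\end{proof}

For $\ell\ge2$, we say that the mean is \emph{$\ell$-settled} at $t$ if $t\ge\ell+1$ and $\int_{t-\ell}^tv\le\ell^{-3}$.

\begin{lemma}[Settling without Instability]\label{lem-settle}
Let $\gamma_1\ne0$ and $\lambda^+>0$. Consider a limit path on which $\lambda\le\lambda^+$ whenever $q\le3/4$. Suppose that the mean is $\ell$-settled at $t$ and that $g(t,u)\le1$ for all $u\le t$. Then, with constants depending only on $\xi$ and $\lambda^+$,
\[
V_t=\sqrt{q_t\xi'(q_t)}+O(\ell^{-1/2}).
\]
If $\lambda\le2h$ on $[t-\ell,t]$, then $q_t\ge q_*-O(\ell^{-1/2})$. If $\lambda\ge2h$ there, then $q_t\le q_*+O(\ell^{-1/2})$.
\end{lemma}
\begin{proof}
We first bound $q$ from below. By \eqref{eq-energy}, $\dot q$ is bounded below while $q\le3/4$. So if $w\ge1$ and $q_w\le1/2$, then $q\le3/4$ on $[w-w_0,w]$ for a constant $w_0\in(0,1]$. On that interval, Lemma \ref{lem-resp}(b) with $\underline h=0$ gives $R\ge e^{-\lambda^+}$. Then \eqref{eq-C} gives $q_w\ge\gamma_1^2w_0^2e^{-2\lambda^+}$. Hence $q_w$ and $h_w$ exceed a constant $h_0>0$ for all $w\ge1$.

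Lemma \ref{lem-resp}(a) now gives $R(t,w)\le e\,\psi(h_0(t-w-1)_+)$. Thus $R(t,0)$ and $\int_0^{t-\ell}R(t,w)\,dw$ are $O(\ell^{-1/2})$, while $\chi=\int_{t-\ell}^tR(t,w)\,dw$ is bounded. By \eqref{eq-quiet}, \eqref{eq-V} and \eqref{eq-C},
\[
V_t=\chi\,\xi'(q_t)+O(\ell^{-1/2}),\qquad q_t=\chi^2\xi'(q_t)+O(\ell^{-1/2}).
\]
Eliminating $\chi$ proves the first claim.

Since $h$ is $\frac12$-H\"older, $h(C)=h_t+O(\ell^{-3/2})$ on $[t-\ell,t]^2$. If $\lambda\le2h$ on this window, Lemma \ref{lem-resp}(b) and $\int\psi=1$ give $\chi\ge1/h_t-O(\ell^{-1/2})$, and so $S(q_t)\ge-O(\ell^{-1/2})$. If $\lambda\ge2h$, part (a) gives $\chi\le1/h_t+O(\ell^{-1/2})$, and so $S(q_t)\le O(\ell^{-1/2})$. The remaining claims follow because $S'(q)=q\xi'''(q)$ is bounded below between $q_t$ and $q_*$.
\end{proof}

\subsection{Exploration with the Hessian Exponential}
\begin{proof}[Proof of Theorem \ref{th-exp}]
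By \eqref{eq-exp} and Lemma \ref{lem-spec} in the supplement, a limit path has $\lambda_t=\Lambda(q_t)$, where
\[
\Lambda(q)=2h(q)-\frac1c\log\frac{1-q}{\sigma_0^2\,\psi(c\,h(q))}.
\]
Put $\eta=A\log c/c$. For large $c$, there is a constant $b>0$ such that
\begin{equation}\label{eq-gap}
\Lambda\ge2h-\eta\ \text{ on }[0,1),\qquad\Lambda\le2h-b/c\ \text{ on }[0,1-1/c].
\end{equation}
The first bound follows from $\psi(ch)\ge c^{-3/2}/A$. For the second, the argument of the logarithm is at least $(1+\sigma_0^2)/(2\sigma_0^2)>1$ when $q\le(1-\sigma_0^2)/2$, and at least $c^{1/2}/A$ on the rest of $[0,1-1/c]$.

Define $W_t=V_t-\frac12\int_0^{q_t}\Lambda$. By \eqref{eq-energy} and the integrability of $\log(1-q)$,
\begin{equation}\label{eq-W}
\dot W=v^2,\qquad|W_t-V_t+U(q_t)|\le\eta,\qquad\int_0^Tv^2\le A .
\end{equation}

\emph{Step 1: the mean takes over the budget.} Let $\delta=1/(Ac^2)$, so small that $2\delta\le1/c$ and $2h$ varies by at most $b/(2c)$ on intervals of length $4\delta$. Call $[u,t]$ \emph{narrow} if the values of $C$ on $[u,t]^2$ lie in a subinterval of $[0,1-1/c]$ of length at most $4\delta$. On a narrow interval, \eqref{eq-gap} and Lemma \ref{lem-resp}(b,c) give
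\begin{equation}\label{eq-narrow}
q_t\ge\frac{q_u\,e^{b(t-u)/c}}{A(1+t-u)^3}\ge\frac{q_u\,e^{b(t-u)/(2c)}}{Ac^3}.
\end{equation}
If $q_t<\delta$, the longest interval ending at $t$ on which $q\le\delta$ is narrow, and it starts at $q_u\in\{q_0,\delta\}$. Hence $q_t\ge q_0/(Ac^5)$ at all times. Since $q\le1$, it follows from \eqref{eq-narrow} that all narrow intervals are shorter than $\ell_c=Ac\log(c/q_0)$.

Now suppose $q_u\le1-2/c$ and $u+\ell_c\le T$. The interval $[u,u+\ell_c]$ is not narrow, so \eqref{eq-quiet} forces $\int_u^{u+\ell_c}v>\delta$, and hence $\int_u^{u+\ell_c}v^2>\delta^2/\ell_c$. Integrating over $u$ and using \eqref{eq-W}, the set $\{u:q_u\le1-2/c\}$ has measure at most
\[
\ell_c+A\ell_c^2/\delta^2\le Ac^6\log^2(c/q_0).
\]

\emph{Step 2: the initial point is forgotten.} Let $f(q)=\sqrt{q\xi'(q)}-U(q)$. This function is nondecreasing, because $\xi'+q\xi''\ge2h\sqrt{q\xi'}$. We claim that, for some $t_1$ polynomial in $1/\eps$ and all $c$ with $\eta t_1\le1$ and $\eta\le\eps/8$,
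\begin{equation}\label{eq-start}
W_{t_1}\ge f(q_*)-\eps/2 .
\end{equation}
By \eqref{eq-gap}, we have $g(t,u)\le1$ for $u\le t\le t_1$. Since $W$ is nondecreasing, it suffices to prove \eqref{eq-start} at some time before $t_1$.

If $\gamma_1=0$, then $q_*=0$ and $f(q_*)=0$. Lemmas \ref{lem-growth} and \ref{lem-resp}(a) give $q_t\le e^2\psi(2\theta(t,0))$. Put $\eps'=\eps/A$ and choose $t_1$ with $e^2\psi(2h(\eps')t_1)<\eps'$. Then $q$ cannot stay above $\eps'$ throughout $[0,t_1]$. At a time when $q\le\eps'$, we have $|V|+U(q)\le\eps/4$, which gives the claim.

If $\gamma_1\ne0$, put $\ell=A/\eps^2$ and $t_1=A\ell^8$. By \eqref{eq-W} and the pigeonhole principle, the mean is $\ell$-settled at some $t\le t_1$. Lemma \ref{lem-settle} applies with $\lambda^+=2h(1)$ and gives $W_t\ge f(q_t)-O(\ell^{-1/2})-\eta$. Either $q_t\ge1-1/\ell$, or \eqref{eq-gap} shows that $\lambda\le2h$ on $[t-\ell,t]$, since $c\ge2\ell$. In both cases $q_t\ge q_*-O(\ell^{-1/2})$, which gives the claim.

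\emph{Step 3.} If $t\ge t_1$ and $q_t>1-2/c$, then \eqref{eq-W} and \eqref{eq-start} give
\[
V_t\ge f(q_*)+U(1)-\eps/2-\eta-A/c\ge\ALG-3\eps/4 .
\]
Moreover, $\tau(\Sigma_t)=1-q_t<2/c$. Since $t_1\le c$, Step 1 completes the proof.
\end{proof}

The proof separates two time scales. For times much shorter than $c/\log c$, the instability is too weak to matter, and the mean earns the first term of \eqref{eq-alg}. Over longer times, the instability pushes it outwards. By \eqref{eq-energy}, each unit of energy that it gains then raises the return by at least $\lambda/2\approx h$, which earns the second term.

\subsection{Inverse-Hessian Exploration}
An inverse Hessian is a valid covariance only if $\hat Q$ is concave at the mean. This excludes the instability, and the whole second term of \eqref{eq-alg} is lost.

\begin{theorem}[Inverse-Hessian Exploration Stalls]\label{th-inv}
Consider the inverse-Hessian rule with any $\alpha>0$. For every $\eps>0$ there is $\ell$ such that, for every $T$, with probability tending to one,
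\[
Q(\mu_t)\le\sqrt{q_*\xi'(q_*)}+\eps
\]
at all $t\le T$ at which the mean is $\ell$-settled. If $\gamma_1=0$, then also $|\mu_t|^2\le q_0+\eps$ for all $t\le T$.
\end{theorem}
\begin{proof}
The price exceeds every eigenvalue of $H(\mu_t)$, so $\lambda\ge2h$ on a limit path, by Lemma \ref{lem-spec}. The budget gives $\lambda\le A+\alpha/(1-q)$. If $\gamma_1\ne0$, the claim follows from Lemma \ref{lem-settle}. If $\gamma_1=0$, Lemmas \ref{lem-growth} and \ref{lem-resp}(a) give $q_t\le q_0\psi(2\theta(t,0))\le q_0$. At a settled time with $q_t\ge\eps'$ and $\ell$ large, we would have $\theta(t,0)\ge\ell\,h(\eps'/2)$, contradicting this bound. Hence $V_t\le A\eps'$.
\end{proof}

\subsection{Learning the Covariance}
The factor learned by \eqref{eq-gpg} is a multiple of the Jacobian $J_t$. We now show that this Jacobian is large wherever the mean comes to rest, whichever rule sets the price.

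\begin{lemma}[Rest Requires Chaos]\label{lem-chaos}
Let $\gamma_1=0$. For all $\eps,M>0$ there is $\delta>0$, depending only on $\eps$, $M$ and $\xi$, with the following property. If a limit path has $q_t\ge\eps$ and $\int_{t-1/\delta}^{t+1/\delta}v\le\delta^2$, then $q_0K_t>M$.
\end{lemma}
\begin{proof}
Suppose $q_0K_t\le M$, and let implied constants depend on $\eps$, $M$ and $\xi$. Put $\bar\lambda=\rho_t/q_t$. By \eqref{eq-energy}, $\lambda=\rho/q-\frac12\frac{d}{dt}\log q$. Hence \eqref{eq-quiet} gives, for all $w,w'$ in the window,
\[
C(w,w')=q_t+O(\delta^2),\qquad\int_w^{w'}\lambda=\bar\lambda\,(w'-w)+O(\delta).
\]
We first look forwards, to $t'=t+1/\delta$. By Lemmas \ref{lem-growth} and \ref{lem-resp}(d),
\[
\eps/2\le q_{t'}\le q_0K_{t'}\le M\exp\big(2(2h_t-\bar\lambda)/\delta+O(\delta)\big).
\]
Thus $\bar\lambda\le2h_t+O(\delta)$.

We now look backwards. For fixed $\ell$ and $\delta\to0$, Lemma \ref{lem-resp}(b) gives
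\[
R(w',w)\ge(1-o(1))\,\psi(h_t(w'-w))\qquad\text{for }t-\ell\le w\le w'\le t .
\]
Let $X_1,X_2,\dots$ be independent with density $\psi$. Restricting all the integrals in \eqref{eq-D} to $[t-\ell,t]$, we obtain for each fixed $k$
\[
D_k(t,t)\ge(1-o(1))\,\frac{S(q_t)}{h_t^2}\;\mathbb P(X_1+\dots+X_k\le h_t\ell)^2 .
\]
Choose $n$ with $nS(\eps)/h(1)^2>4M$. Then choose $\ell$ so that $\mathbb P(X_1+\dots+X_n\le h(\eps)\ell)^2\ge1/2$, and finally take $\delta$ small. Summing over $k\le n$ gives $q_0K_t\ge D(t,t)>M$, a contradiction.
\end{proof}

\begin{theorem}[Explosion and Collapse]\label{th-learned}
Let $\gamma_1=0$, $q_0\in(0,1)$ and $\eps,M>0$.
\begin{enumerate}
\item[(a)] Under the constant rule, $\tau(J_t^\top J_t)\ge M$ outside a finite time. Thus a covariance learned by \eqref{eq-gpg} alongside the mean, and not charged to the budget, diverges.
\item[(b)] Under the learned rule with $\kappa=1$, for every $T$, with probability tending to one, $|\mu_t|^2\le q_0+\eps$ and $Q(\mu_t)\le A(q_0+\eps)$ for all $t\le T$.
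\item[(c)] Under the learned rule with $\kappa=1$ and a homogeneous critic, $|\mu_t|^2\le\eps$ and $|Q(\mu_t)|\le A\eps$ outside a finite time.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here $q_t=q_0$, so \eqref{eq-energy} gives $\int v^2\le A$. Take $\delta$ from Lemma \ref{lem-chaos} with $\eps=q_0$. If its hypothesis fails at $t\in[1/\delta,T-1/\delta]$, the integral of $v^2$ over the window exceeds $\delta^5/2$. Such times have measure at most $A\delta^{-6}$.

(b) Since $L_t=\sqrt{1-q_0}\,J_t$, the budget and Lemma \ref{lem-growth} give
\[
1-q_t=(1-q_0)K_t\ge(1-q_0)\,q_t/q_0 .
\]
This is equivalent to $q_t\le q_0$.

(c) We argue at finite $d$. Put $r_t=|\mu_t|/|\mu_0|$ and $s(t)=\int_0^tr_w^{P-2}dw$. Let $\tilde\mu$, $\tilde\lambda$ and $\tilde J$ be generated by the constant rule from the same $\mu_0$. Homogeneity and \eqref{eq-mean} give $\mu_t=r_t\tilde\mu_{s(t)}$ and $\lambda_t+\dot r_t/r_t=r_t^{P-2}\tilde\lambda_{s(t)}$. Consequently, $J_t=r_t\tilde J_{s(t)}$. Whenever $|\mu_t|^2>\eps$, the budget implies
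\[
\tau\big(\tilde J_{s(t)}^\top\tilde J_{s(t)}\big)<\frac{q_0}{(1-q_0)\eps},
\]
while $\dot s(t)\ge\eps^{(P-2)/2}$. Since $s(T)$ is bounded independently of $d$, part (a) bounds the measure of these values of $s$, and hence of $t$.
\end{proof}

On a homogeneous critic, therefore, the update \eqref{eq-gpg} unlearns everything, from any initial radius. The exponential derived from that update reaches $\ALG=2|\gamma_P|\sqrt{(P-1)/P}$.

\subsection{Extension to Slow Learning}
The collapse depends on the two learning rates being comparable.

\begin{theorem}[Optimality of a Slowly Learned Covariance]\label{th-slow}
Let $\gamma_1=0$ and $\eps>0$. There are $q_0,s,\kappa_0>0$ such that, under the learned rule with any rate $\kappa\le\kappa_0$, we have $Q(\mu_{s/\kappa})\ge\ALG-\eps$ with probability tending to one.
\end{theorem}
\begin{proof}
Fix $q_0$ and $s$, and let $o(1)$ refer to $\kappa\to0$. The definition of the rule gives $|\lambda|\le A$ and $|\dot q|\le A\kappa$. The proof of Lemma \ref{lem-resp}(a,d), applied to $L$ in place of $J$, gives
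\begin{equation}\label{eq-slow}
1-q_t\le e^{2\kappa g(t,0)}\psi(2\kappa\theta(t,0)),\qquad\dot q\ge-2\kappa(2h-\lambda)_+ .
\end{equation}
Let $T'$ be the first time at which $q=q_0/2$, or $s/\kappa$ if that is earlier. By \eqref{eq-energy}, $\int_0^{T'}v^2\le A(1+s)$, and $\lambda=\rho/q+O(\kappa/q_0)$ on $[0,T']$.

Fix $\zeta>0$ and choose $\ell$ with $e^{\zeta\ell}\psi(h(1)\ell)^2>2/q_0$. Suppose that $2h_u-\lambda_u>\zeta$ and $\int_u^{u+\ell}v\le\delta$, where $u+\ell\le T'$. If $\delta$ and $\kappa$ are small, \eqref{eq-quiet} allows us to apply Lemma \ref{lem-resp}(b) with $2\underline h-\lambda\ge\zeta/2$ throughout $[u,u+\ell]$. Part (c) then gives $q_{u+\ell}>1$, which is impossible. As in Step 1 above, the times with $2h-\lambda>\zeta$ therefore have measure bounded independently of $\kappa$. Since $\zeta$ is arbitrary,
\[
\kappa\int_0^{T'}(2h-\lambda)_+=o(1).
\]
By \eqref{eq-slow}, $q$ decreases by only $o(1)$ in total. Hence $T'=s/\kappa$, and $1-q_{T'}\le\psi(2s\,h(q_0/2))+o(1)$.

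Finally, $(\lambda-2h)\dot q\ge-A\kappa(2h-\lambda)_+$, because $\dot q\ge0$ wherever $\lambda\ge2h$. So \eqref{eq-energy} and $V_0=0$ give
\[
V_{T'}\ge U(q_{T'})-U(q_0)-o(1).
\]
Since $\ALG=U(1)$, it remains to take $q_0$ small, then $s$ large, and then $\kappa$ small.
\end{proof}

\section{Conclusions}
We proved that, under an energy budget, exploration with covariance $e^{cH}$ leads a policy gradient method to the algorithmic threshold of a random high-dimensional critic. The exponential succeeds because it tolerates a small amount of positive curvature. The inverse Hessian tolerates none and stalls. A covariance learned at the same rate as the mean absorbs the budget as soon as the mean becomes sensitive to its initial point, and we showed that such sensitivity is unavoidable for critics without a linear term. Learning the covariance slowly removes this obstacle.

{\small
\begin{thebibliography}{99}
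\bibitem[Anderson et al.(2010)]{agz} Anderson, G.; Guionnet, A.; and Zeitouni, O. 2010. \emph{An Introduction to Random Matrices}. Cambridge University Press.
\bibitem[Ben Arous et al.(2006)]{bdg} Ben Arous, G.; Dembo, A.; and Guionnet, A. 2006. Cugliandolo--Kurchan equations for dynamics of spin-glasses. \emph{Probab. Theory Related Fields} 136.
\bibitem[Benning and D\"oring(2026)]{bd} Benning, F., and D\"oring, L. 2026. Gradient span algorithms make predictable progress in high dimension. \emph{JMLR} 27.
\bibitem[Ciosek and Whiteson(2018)]{epg} Ciosek, K., and Whiteson, S. 2018. Expected policy gradients. In \emph{AAAI}. arXiv:1706.05374.
\bibitem[Crisanti et al.(1993)]{chs} Crisanti, A.; Horner, H.; and Sommers, H.-J. 1993. The spherical $p$-spin interaction spin-glass model: the dynamics. \emph{Z. Phys. B} 92.
\bibitem[Cugliandolo and Kurchan(1993)]{ck} Cugliandolo, L., and Kurchan, J. 1993. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. \emph{Phys. Rev. Lett.} 71.
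\bibitem[Dembo et al.(2007)]{dgm} Dembo, A.; Guionnet, A.; and Mazza, C. 2007. Limiting dynamics for spherical models of spin glasses at high temperature. \emph{J. Stat. Phys.}
\bibitem[El Alaoui et al.(2021)]{ams} El Alaoui, A.; Montanari, A.; and Sellke, M. 2021. Optimization of mean-field spin glasses. \emph{Ann. Probab.} 49.
\bibitem[Folena and Zamponi(2023)]{fz} Folena, G., and Zamponi, F. 2023. On weak ergodicity breaking in mean-field spin glasses. \emph{SciPost Phys.} 15.
\bibitem[Gu et al.(2016)]{gu} Gu, S.; Lillicrap, T.; Sutskever, I.; and Levine, S. 2016. Continuous deep Q-learning with model-based acceleration. In \emph{ICML}.
\bibitem[Guionnet and Mazza(2005)]{gm} Guionnet, A., and Mazza, C. 2005. Long time behaviour of the solution to non-linear Kraichnan equations. \emph{Probab. Theory Related Fields} 131.
\bibitem[Huang and Sellke(2021)]{hs21} Huang, B., and Sellke, M. 2021. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.
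\bibitem[Huang and Sellke(2023)]{hs23} Huang, B., and Sellke, M. 2023. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.
\bibitem[Jekel et al.(2025)]{jss} Jekel, D.; Sandhu, J. S.; and Shi, J. 2025. Potential Hessian ascent: the Sherrington--Kirkpatrick model. In \emph{SODA}.
\bibitem[Kurchan and Laloux(1996)]{kl} Kurchan, J., and Laloux, L. 1996. Phase space geometry and slow dynamics. \emph{J. Phys. A} 29.
\bibitem[Lillicrap et al.(2016)]{lillicrap} Lillicrap, T., et al. 2016. Continuous control with deep reinforcement learning. In \emph{ICLR}.
\bibitem[Nualart(2006)]{nualart} Nualart, D. 2006. \emph{The Malliavin Calculus and Related Topics}. Springer, 2nd edition.
\bibitem[Sellke(2024a)]{sellke-field} Sellke, M. 2024a. Optimizing mean field spin glasses with external field. \emph{Electron. J. Probab.} 29.
\bibitem[Sellke(2024b)]{sellke-langevin} Sellke, M. 2024b. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. \emph{Comm. Pure Appl. Math.} 77.
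\bibitem[Silver et al.(2014)]{silver} Silver, D., et al. 2014. Deterministic policy gradient algorithms. In \emph{ICML}.
\bibitem[Subag(2021)]{subag} Subag, E. 2021. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74.
\bibitem[Yamamura et al.(2024)]{ymg} Yamamura, A.; Mabuchi, H.; and Ganguli, S. 2024. Geometric landscape annealing as an optimization principle underlying the coherent Ising machine. \emph{Phys. Rev. X} 14.
\end{thebibliography}
}

\appendix
\section*{Supplement}
We establish two facts about the critic at finite $d$ and deduce Lemmas \ref{lem-limit} and \ref{lem-resp} from them. We then comment on the scope of the results.

\section{Proofs}
Here, implied constants may depend on $\xi$, $T$, $q_0$ and the parameters of the rule, but not on $d$. Let
\[
N(G)=d^{-1/2}\sum_p\ \sup_{|x_1|,\dots,|x_p|\le1}\langle G_p,x_1\otimes\dots\otimes x_p\rangle .
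\]
This is a norm, and $N(G)=O(|G|/\sqrt d)$. Up to a constant, it bounds $Q$ and all its directional derivatives on the unit ball. A union bound over a net shows that $N<B$ with probability tending to one, for a constant $B$ depending only on $P$.

\begin{lemma}[Regularity]\label{lem-reg}
On $\{N<2B\}$, each rule defines a flow on $[0,T]$. The quantities $\lambda_t$, $\mu_t$ and $\Phi(t,u)$, the last in operator norm, are bounded and Lipschitz in time with constants $O(1)$. Moreover, $\lambda_t$ and $\mu_t$ are smooth in $G$, with derivatives of operator norm $O(d^{-1/2})$.
\end{lemma}
\begin{proof}
For the constant and learned rules, the denominator of $\lambda$ is at least $q_0$ and $\min(1,\kappa)$, respectively. So $\lambda$ is bounded, and $L$ is bounded in operator norm.

For the exponential and inverse-Hessian rules, $\lambda$ is within $O(1)$ of $-c^{-1}\log(1-q)$ and $\alpha/(1-q)$, respectively. Hence $\dot q=2\rho-2\lambda q$ is negative near $q=1$. So $1-q$ stays bounded below and $\lambda$ stays bounded.

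In every case, $\lambda$ is an $O(1)$-Lipschitz smooth function of $(\mu,\nabla Q,H,L)$, with matrices in operator norm. For the inverse-Hessian rule, implicit differentiation with $Z=(\lambda I-H)^{-1}$ gives
\[
d\lambda=\frac{\tau(Z^2dH)+dq/\alpha}{\tau(Z^2)},\qquad\tau(Z^2)\ge\tau(Z)^2=\frac{(1-q)^2}{\alpha^2}.
\]
The other cases are explicit. A perturbation $G'$ of $G$ changes $\nabla Q$ and $H$ by $O(|G'|/\sqrt d)$. All the claims now follow from Gr\"onwall's inequality.
\end{proof}

\begin{lemma}[Uniform Spectrum]\label{lem-spec}
For every $k$, in probability and uniformly over $x_1,\dots,x_k$ in the unit ball,
\[
\tau\big(H(x_1)\cdots H(x_k)\big)-\sum_{\pi}\prod_{\{i,j\}\in\pi}\xi''(x_i\cdot x_j)\longrightarrow0,
\]
where $\pi$ ranges over the non-crossing pairings of $\{1,\dots,k\}$. In particular, for every continuous $f$, $\tau(f(H(x)))-\E f(h(|x|^2)Y)\to0$ uniformly in $x$.
\end{lemma}
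\begin{proof}
Fix the points, and compress the Hessians to the orthogonal complement of their span. On $\{N<B\}$, this changes the normalised trace by $O(1/d)$. The compressed matrices are jointly Gaussian, with
\[
\E\,H_{ij}(x)H_{lm}(y)=\xi''(x\cdot y)(\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl})/d .
\]
They are therefore linear combinations, with bounded coefficients, of $k$ independent GOE matrices. Normalised traces of words in such matrices converge to the number of non-crossing pairings that match equal letters \citep[Section 5.4]{agz}. This proves the claim for fixed points, at a rate independent of the points.

Since $\|H(x)\|_F=O(|G|/\sqrt d)$, the normalised trace is $O(1/d)$-Lipschitz in $G$ on the convex set $\{N<B\}$. Extend it to all $G$ with the same Lipschitz constant. By Gaussian concentration, the extension deviates from its median by $\eps$ with probability $e^{-\Omega(\eps^2d^2)}$. We take a union bound over an $\eps$-net of $k$-tuples, which has $e^{O(d)}$ elements, and use Lipschitz continuity in the points. The last statement follows by polynomial approximation.
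\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-limit}]
\emph{The equations for $R$ and $K$.} Expand $\Phi$ in its time-ordered series, whose $k$-th term has norm $O(1)^k/k!$. Lemma \ref{lem-spec} gives
\begin{equation}\label{eq-series}
R(t,u)=e^{-\int_u^t\lambda}\sum_{k\ge0}\ \int_{u<t_1<\dots<t_k<t}\ \sum_\pi\prod_{\{i,j\}\in\pi}\xi''(C(t_i,t_j))\,dt_1\cdots dt_k .
\end{equation}
Put $m(t,w)=\xi''(C(t,w))R(t,w)$. Differentiating, and splitting each pairing at the partner of its last point, we obtain
\begin{equation}\label{eq-R}
\partial_tR(t,u)=-\lambda_tR(t,u)+\int_u^tm(t,w)R(w,u)\,dw,\qquad R(u,u)=1 .
\end{equation}
Likewise, $K(t,u)$ is a sum over non-crossing pairings of the concatenated words of $J_u^\top$ and $J_t$. Pairings that do not join the two words contribute $R(t,0)R(u,0)$. In any other pairing, let the innermost joining pair have time $w$ in $J_t$ and $w'$ in $J_u$. The letters inside this pair contribute $R(t,w)R(u,w')$, the pair itself contributes $\xi''(C(w,w'))$, and the letters outside contribute $K(w,w')$. This is \eqref{eq-K}.

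\emph{The equations for $V$ and $C$.} For a Lipschitz vector field $F(G)$, Gaussian integration by parts gives \citep[Section 1.3]{nualart}
\begin{equation}\label{eq-div}
\E\big(\langle G,F\rangle-\operatorname{div}F\big)^2\le\E|F|^2+\E\|\nabla F\|_F^2 .
\end{equation}
Write $\mu_u\cdot\nabla Q(\mu_t)=d^{-1/2}\langle G,F\rangle$. Here $F$ is a polynomial function of $(\mu_t,\mu_u)$ with bounded norm and derivative. Multiply $F$ by a Lipschitz function of $N$ that equals one for $N\le B$ and zero for $N\ge3B/2$. By Lemma \ref{lem-reg}, the Jacobian of the product has operator norm $O(d^{-1/2})$, and its rank is at most $2d+1$. So the right side of \eqref{eq-div} is $O(1)$, and
\[
\mu_u\cdot\nabla Q(\mu_t)=d^{-1/2}\operatorname{div}F+o(1)\quad\text{in probability.}
\]

To compute the divergence, let $Q'$ be an independent copy of $Q$, with expectation $\E'$. Let $\mu'$ and $\lambda'$ be the derivatives of $\mu$ and $\lambda$ in the direction $Q'$. On $\{N<B\}$,
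\begin{gather*}
d^{-1/2}\operatorname{div}F=\E'\big[\mu_u'\cdot\nabla Q'(\mu_t)+\mu_t'\cdot\nabla^2Q'(\mu_t)\mu_u\big],\\
\mu_t'=\int_0^t\Phi(t,w)\big(\nabla Q'(\mu_w)-\lambda_w'\mu_w\big)\,dw .
\end{gather*}
Each term containing $\lambda_w'$ is a product of two Gaussians of variance $O(1/d)$, and so contributes $O(1/d)$. For the other terms, differentiating the covariance $\xi(x\cdot y)/d$ gives
\begin{align*}
d\,\E'\big[\nabla Q'(x)\nabla Q'(y)^\top\big]&=\xi'(x\cdot y)I+E_1,\\
d\,\E'\big[\nabla^2Q'(x)z\,\nabla Q'(y)^\top\big]&=\xi''(x\cdot y)(z\cdot y)I+E_2,
\end{align*}
where $E_1$ and $E_2$ have bounded rank and norm. On a limit path, we therefore have, for all $t$ and $u$,
\begin{equation}\label{eq-Cdiff}
\partial_tC(t,u)=-\lambda_tC(t,u)+\int_0^tm(t,w)C(w,u)\,dw+\int_0^u\xi'(C(t,w'))R(u,w')\,dw' .
\end{equation}
The same argument applied to $Q(\mu_t)$ gives $\E'[\mu_t'\cdot\nabla Q'(\mu_t)]$, whose limit is \eqref{eq-V}.

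For fixed $u$, regard \eqref{eq-Cdiff} as a linear Volterra equation in $t$, forced by its last term. By \eqref{eq-R}, its Green's function is $R$. Hence $C(t,u)=R(t,0)C(0,u)+\cR[\xi'(C)](t,u)$. Taking $u=0$ gives $C(t,0)=q_0R(t,0)$, and \eqref{eq-C} follows by symmetry.

\emph{Positivity.} Let $n(t)$ be the largest negative part of $C$ or $R$ at times up to $t$. All the functions are bounded, and $\xi$ has nonnegative coefficients. The negative part of a product of bounded factors is at most a constant times the sum of their negative parts. Solving \eqref{eq-R} with the integrating factor $e^{\int\lambda}$ therefore bounds the negative part of $R$ by $O(\int_0^tn)$. Then \eqref{eq-C} gives the same bound for $C$. By Gr\"onwall's inequality, $n=0$. Every term in the series for $K$ is now nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-resp}]
The number of non-crossing pairings of $k$ points is $\E Y^k$.

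(a) By the Cauchy--Schwarz inequality, $0\le\xi''(C(w,w'))\le h_wh_{w'}$. So the sum in \eqref{eq-series} is at most $\sum_k\theta^k\E Y^k/k!=e^{2\theta}\psi(\theta)$, where $\theta=\theta(t,u)$. The corresponding sum for $K_t$ is at most $\sum_{k,l}\theta^{k+l}\E Y^{k+l}/(k!\,l!)=e^{4\theta}\psi(2\theta)$, where $\theta=\theta(t,0)$.

(b) Bound each factor in \eqref{eq-series} from below by $\underline h^2$ and sum in the same way.

(c) For $t\ge u$, \eqref{eq-Cdiff} shows that $C(\cdot,u)$ solves \eqref{eq-R} with initial value $q_u$ and a nonnegative forcing term. Since $R\ge0$, we get $q_uR(t,u)\le C(t,u)\le\sqrt{q_tq_u}$.

(d) At finite $d$,
\[
\dot K_t=2\tau\big(J_t^\top(H(\mu_t)-\lambda_tI)J_t\big)\le2(2h_t-\lambda_t)K_t+2\|J_t\|^2\,\tau\big((H(\mu_t)-2h_tI)_+\big).
\]
The last term tends to zero uniformly, by Lemmas \ref{lem-reg} and \ref{lem-spec}.
\end{proof}

\section{Remarks on the scope}
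In the algorithms that we analyse, the covariance influences the mean only through the price. We use the gradient and Hessian at the mean, as GPG does, rather than their exact averages under the policy. We also take $d\to\infty$ before $t\to\infty$, so the negative results do not address times that grow with the dimension.

We do not prove that the constant rule falls short of $\ALG$. We prove collapse to zero only for homogeneous critics. For other mixtures with $\gamma_1=0$ and $\kappa=1$, Theorem \ref{th-learned}(b) and Lemma \ref{lem-chaos} show that the mean can neither grow nor come to rest away from zero, but they do not exclude oscillation. Finally, we do not determine the learning rate at which the behaviour of Theorem \ref{th-slow} gives way to that of Theorem \ref{th-learned}.

\end{document}
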